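# TOM: Optimal Robust Out-of-distribution Detection from One Example Using Test-time Outlier Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary outliers can substitute for in-distribution data when learning a robust out-of-distribution (OOD) detector. In a $d$-dimensional Gaussian model with margin $\gamma$, the analysis of ATOM lowers the number of in-distribution examples from $d/\gamma^2$ to $d/\gamma^4$, using $\exp(O(\gamma^4))$ auxiliary points and a nonconvex optimization. We determine the sample complexity of this problem, including its leading constant. With $n\ge 1$ in-distribution examples and $n'$ auxiliary points of informative weight $\beta$, learning has a sharp threshold at $n+\beta n'=d/\gamma^2$. In particular, one in-distribution example suffices. The threshold is attained in linear time by *Test-time Outlier Mining* (TOM). The guarantee persists when the rest of the auxiliary distribution is arbitrary, provided $\log(1/\beta)=o(\gamma^2)$. TOM does not need to locate the in-distribution mean, and it succeeds on instances where every ball-shaped detector needs $\Omega(d/\gamma^4)$ examples.

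## 1 Introduction

A robust OOD detector must accept typical inputs and reject anomalous ones, even after adversarial perturbation. Trusted in-distribution data is often scarce, so it is common to supplement it with a large, uncurated pool of auxiliary outliers [9].

Chen, Li, Wu, Liang and Jha [1] analyzed this practice when they introduced ATOM. Their in-distribution is a Gaussian in $\mathbb R^d$, separated from the test OOD data by a margin $\gamma$. A fraction $\nu$ of the pool lies on a sphere around the Gaussian, with density at least $\eta$ times uniform. Another fraction $\nu$ is in-distribution, and the remainder is far away. Their main theorem [1, Proposition 1] asserts that a robust detector can be learned with probability $1-\alpha$ from

$$
n\ge \frac{Cd}{\gamma^4}\log\frac1\alpha
\qquad\text{and}\qquad
n'\ge \frac{\exp(C\gamma^4)}{\nu^2\eta^2}\log\frac{d\sigma}{\alpha}
\tag{1}
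$$

in-distribution and auxiliary points, respectively. In their example $\gamma=d^{1/8}$, this means $n\approx\sqrt d$ and $n'=e^{\Theta(\sqrt d)}$.

That method estimates the Gaussian mean and accepts a ball around the estimate. Robust mean estimators can also be used for this step, but they face computational and statistical barriers when the pool is mostly uninformative. We avoid the step. Our detector keeps the pool and, for each test input, looks for auxiliary points that are unexpectedly far from it. In the example above it needs $n=1$ and $n'=O(d^{3/4}/\nu)$.

The table compares guarantees at constant confidence and large $\gamma$. The informative weight $\beta$ lies between $\nu$ and $2\nu$ in the model of [1]. Constants are omitted except in the last row, where $\varrho>0$ is any fixed number.

| Method | $n$ | $n'$ | Rest of the pool | Computation |
|---|---|---|---|---|
| ATOM [1] | $d/\gamma^4$ | $e^{C\gamma^4}(\nu\eta)^{-2}\log d$ | distant Gaussian | nonconvex 0–1 loss |
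| Mean estimation via [14] | $1$ | $d/(\beta^2\gamma^2)$ | arbitrary, if $\beta\gtrsim\gamma^{-2}$ | polynomial |
| **TOM** | $1$ | $(1+\varrho)d/(\beta\gamma^2)$ | distant Gaussian; or arbitrary, if $\beta\ge e^{-o(\gamma^2)}$ | linear |

The **key contributions** are:

- We give a linear-time detector with the error guarantees of [1]. It uses $\lceil C\gamma^{-2}\log(1/\alpha)\rceil$ in-distribution examples and a pool of size linear in $d$. Moment conditions replace the sphere and density assumptions (Theorem 1, Corollary 2).
- We prove a lower bound with the same leading constant, for detectors of any shape. It also shows that (1) needs correction when $\gamma$ grows slowly (Theorem 3).
- We show that balls reach the threshold in the original model when $\gamma^4\gg\log n'$, but need $\Omega(d/\gamma^4)$ examples for general pools (Propositions 4 and 5).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(u,r)$ for a closed ball. The learner receives independent samples $x_1,\dots,x_n$ from $P=\mathcal N(\mu,\sigma^2I_d)$ and $z_1,\dots,z_{n'}$ from a pool distribution $U_{\rm mix}$. The mean $\mu$ is unknown. As in [1], hyperparameters may depend on scalar parameters of the model, such as $\sigma$ and $\gamma$.

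**Robust out-of-distribution detection.** We use the task of [1] unchanged. Fix $\gamma\in(0,\sqrt d)$, an attack budget $\epsilon\ge0$, and $\epsilon_\tau\in(0,1)$. Let $\tau=\sigma\sqrt d+\sigma\gamma+\epsilon\sqrt d$. Let $\mathcal Q$ consist of all distributions giving mass at most $\epsilon_\tau$ to $B(\mu,\tau)$. A detector $G:\mathbb R^d\to\{-1,1\}$ has errors

$$
\mathrm{FNR}(G)=\Pr_{x\sim P}[G(x)=-1],\qquad
\mathrm{FPR}(G;\mathcal Q)=\sup_{Q\in\mathcal Q}\mathbb E_{x\sim Q}\max_{\|\Delta\|_\infty\le\epsilon}\mathbb I[G(x+\Delta)=1].
$$

**Remark.** Since $\|\Delta\|\le\epsilon\sqrt d$, and since $\mathcal Q$ contains every point mass outside $B(\mu,\tau)$,

$$
G^{-1}(1)\subseteq B(\mu,\sigma\sqrt d+\sigma\gamma)
\ \Longrightarrow\ \mathrm{FPR}(G;\mathcal Q)\le\epsilon_\tau
\ \Longrightarrow\ G^{-1}(1)\subseteq B(\mu,\tau).
\tag{2}
$$

## 3 Method

**Method overview: outliers as anchors.** Fix any point $z$ within $O(\sigma\sqrt d)$ of $\mu$. For $x\sim P$, the quantity $\|x-z\|^2$ fluctuates by only $O(\sigma^2\sqrt d)$. A single example therefore tells us how far in-distribution data should be from $z$, whether or not $z$ is informative.

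Now suppose $\|x-\mu\|\ge\sigma(\sqrt d+\gamma)$. Averaged over any collection of anchors with mean $\mu$, the squared distance to $x$ exceeds its normal value by at least $2\gamma\sigma^2\sqrt d$. This is of order $\gamma$ standard deviations. A soft maximum over all anchors detects the excess without identifying the collection.

### 3.1 TOM: Test-time Outlier Mining

The hyperparameters are a radius factor $L\ge1$, a slack $\delta\in(0,1/10]$, and an upper bound $\kappa$ on the pool mass near $\mu$. Set

$$
R=L\sigma\sqrt d,\qquad \Gamma=\Big(\frac{\delta\gamma}{40L}\Big)^2,\qquad \lambda=\frac{\sqrt\Gamma}{\sigma R}.
$$

> **Algorithm 1 (TOM).**
>
> 1. *Calibrate.* Let $z_0=\bar x=\frac1n\sum_j x_j$ and $D_0=\sigma^2d/n$. For $i\ge1$, let $D_i=\|z_i-\bar x\|^2-\sigma^2d/n$.
> 2. *Discard distant points.* Keep $S=\{i\ge1:D_i\le1.5R^2\}$.
> 3. *Mine at test time.* For an input $x$, compute $\phi_i(x)=\|x-z_i\|^2-D_i-\sigma^2d$ and
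> $$F(x)=\frac{n\,e^{\lambda\phi_0(x)}+\sum_{i\in S}e^{\lambda\phi_i(x)}}{n+\kappa n'}.$$
> 4. Output $G(x)=1$ if $F(x)\le e^{23\Gamma}$, and $G(x)=-1$ otherwise.

Each $D_i$ is an unbiased estimate of $\|z_i-\mu\|^2$. Training takes $O((n+n')d)$ arithmetic operations, and a query takes $O((1+n')d)$. The acceptance region is convex, but in general it is not a ball.

## 4 Theoretical Analysis

**Results overview.** First, TOM succeeds once $n+\beta n'$ exceeds $d/\gamma^2$. Second, no method succeeds below this threshold. Third, for general pools it is necessary to leave the class of balls. All proofs are in Appendix A.

### 4.1 Setup

**Data model.** Call $U_{\rm mix}$ *$(\beta,\kappa,L)$-informative* if $U_{\rm mix}(B(\mu,1.5R))\le\kappa$ and there is a function $w:\mathbb R^d\to[0,1]$, vanishing outside $B(\mu,R)$, such that for $z\sim U_{\rm mix}$,

$$
\mathbb E\,w(z)=\beta>0,\qquad
\mathbb E[w(z)(z-\mu)]=0,\qquad
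\mathbb E[w(z)^2\|z-\mu\|^2]\le\beta\sigma^2d.
\tag{3}
$$

The learner does not know $w$. Necessarily $\beta\le\kappa$, and $\kappa=1$ is always allowed. Scaling $w$ down shows that (3) also holds for every smaller $\beta$.

For example, suppose the pool has a component of weight $\beta_0$ with mean $\mu$ and support in $B(\mu,R)$. Then it is $(\beta_0/L^2,1,L)$-informative, whatever its other components are.

**The sphere mixture.** Our main example is

$$
U_{\rm mix}=\nu U+\nu'P+(1-\nu-\nu')Q_q,\qquad
\beta_*=\nu'+\nu\eta\,\frac{\sigma^2}{\sigma_o^2}.
\tag{4}
$$

Here $U$ is supported on the sphere of radius $\sigma_o\sqrt d$ about $\mu$, and $U\ge\eta\,\mathrm{Unif}$ as measures. We assume $\sigma<\sigma_o\le C_0\sigma$ for a constant $C_0$, and distinguish two cases:

- **(A)** $\nu'=\nu$ and $Q_q=\mathcal N(0,\sigma_q^2I)$ with $\sigma_q>2\sigma_o$. This contains the model of [1].
- **(B)** $\nu'\ge0$ and $Q_q$ are arbitrary.

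**Asymptotics.** Limits are taken along sequences with $\gamma\to\infty$ and $d/\gamma^2\to\infty$, with $C_0$ and $\varrho\in(0,1)$ fixed.

### 4.2 Learning with Test-time Outlier Mining

**Theorem 1 (Error bound with test-time mining).** *Let $U_{\rm mix}$ be $(\beta,\kappa,L)$-informative, and put $M=n+\beta n'$ and $K=1+\sqrt d/\gamma$. Suppose that $n\ge1$, $n'\le e^{nd/400}$, and*

$$
\Gamma\ge\max\{1,\log(\kappa/\beta)\},\qquad M\ge(1+20\delta)K^2 .
$$

*Then, with probability at least $1-7e^{-n\Gamma}-4e^{-\delta^2M/(6L^2K)}$, TOM satisfies*

$$
\mathrm{FNR}(G)\le e^{-\Gamma},\qquad \mathrm{FPR}(G;\mathcal Q)\le\epsilon_\tau .
$$

A pool exceeding the cap on $n'$ can be subsampled. For the sphere mixture we obtain the following.

**Corollary 2.** *There are constants $C,c>0$, depending only on $C_0$, for which the following holds. Consider (4) with $\beta_*\ge e^{-d/500}$, in case (A), or in case (B) with $\log(1/\beta_*)\le c\gamma^2$.*

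*(i) Let $\gamma\ge C$ and $\alpha\in(0,1/2]$. With*

$$
n=\Big\lceil\frac{C}{\gamma^2}\log\frac1\alpha\Big\rceil,\qquad
n'=\Big\lceil\frac{C}{\beta_*}\Big(\frac d{\gamma^2}+\frac{\sqrt d}{\gamma}\log\frac1\alpha\Big)\Big\rceil,
$$

*TOM has $\mathrm{FNR}\le e^{-c\gamma^2}$ and $\mathrm{FPR}\le\epsilon_\tau$ with probability at least $1-\alpha$.*

*(ii) In case (B), assume also that $\log(1/\beta_*)=o(\gamma^2)$. If $n\ge1$ and*

$$
n+\beta_*n'\ge(1+\varrho)\,d/\gamma^2,
$$

*then TOM has $\mathrm{FNR}\le e^{-c\varrho^2\gamma^2}$ and $\mathrm{FPR}\le\epsilon_\tau$ with probability $1-o(1)$.*

Compared with (1), the bound on $n$ falls by a factor $d/\gamma^2$, until it reaches one. The exponential factor in $n'$ disappears, and $(\nu\eta)^{-2}$ becomes at most $1/\nu$. If the pool has no in-distribution component, this factor is $O(1/(\nu\eta))$.

We also drop two assumptions of [1]: the limit $\sigma^2\gamma^2\ge C\epsilon\sigma_od$ on the attack, and the gap $(\sigma_o-\sigma)\sqrt d>C\sigma\gamma^2$. Our condition on $\beta_*$ excludes only pools in which useful points are exponentially rare in $d$. For bounded $\gamma$, (1) gives no saving in order over using no pool at all.

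### 4.3 Limits of Learning with Auxiliary Data

Call a detector *valid* if $\mathrm{FNR}\le1/2$ and $\mathrm{FPR}\le\epsilon_\tau$. The next result allows randomized learners, unlimited computation, and acceptance regions of any shape.

**Theorem 3 (Matching lower bounds).** *Suppose $\epsilon\sqrt d=o(\sigma\gamma)$. In each situation below, every learner has an instance on which it outputs a valid detector with probability $o(1)$.*

*(a) The pool is (4), with any prescribed $\nu,\nu',\eta,\sigma_o,Q_q$, with $\|\mu\|=\sigma\sqrt d$, and*
$$n+\beta_*n'\le(1-\varrho)\,d/\gamma^2.$$

*(b) The pool is $(e^{-3\gamma^2},1,1)$-informative, $n\le d/(2\gamma^2)$, and $n'$ is arbitrary.*

In our asymptotic regime, the condition on $\epsilon$ follows from the one in [1]. Part (a) and Corollary 2(ii) locate the threshold. To first order, a uniform outlier at radius $\sigma_o\sqrt d$ is worth $\sigma^2/\sigma_o^2$ in-distribution examples, and hiding it among arbitrary outliers costs nothing. Part (b) shows that the condition $\log(\kappa/\beta)\le\Gamma$ in Theorem 1 has the right order in $\gamma$.

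**Remark.** Part (a) shows that (1) is not sufficient throughout its stated range. Take $\sigma=\eta=1$, $\sigma_o=2$, $\sigma_q=7$, $\nu=1/4$, $\alpha=1/2$, $\epsilon=1/d$ and $\gamma=(\log d)^{1/5}$. The assumptions of [1] hold, and the hyperparameters chosen in its proof do not involve $\mu$. Yet (1) permits $n+n'=o(d/\gamma^2)$. The discrepancy arises in the net argument of that proof, where a union bound over a $d$-dimensional net should cost a factor of order $d$ in $n'$. When $\gamma^4\ge\log d$, this factor can be absorbed into the exponential.

### 4.4 Learning with Ball Detectors

The detectors of [1] accept a ball $B(u,r)$. In the original model, the three components lie at well-separated distances from $\mu$. This lets us reach the threshold within that class too.

**Proposition 4.** *In case (A), suppose $(\sigma_o-\sigma)\sqrt d\ge\sigma\gamma^2$ and $\log(n'+2)=o(\gamma^4)$. If $n\ge1$ and $n+\beta_*n'\ge(1+\varrho)d/\gamma^2$, then a polynomial-time learner returns, with probability $1-o(1)$, a ball detector with $\mathrm{FNR}\le e^{-\varrho^2\gamma^2/40}$ and $\mathrm{FPR}\le\epsilon_\tau$.*

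For general informative pools, however, balls cannot improve on the rate $d/\gamma^4$ in (1).

**Proposition 5.** *Let $\gamma\ge1$, $\epsilon\sqrt d\le\sigma\gamma$ and $1\le n\le d/(10^4\gamma^4)$. For every learner that outputs a ball, and every $n'$, there is a $(1/8,1,2)$-informative instance on which its output is valid with probability at most $\exp(-d/(10^4\gamma^2))$.*

On these instances, $\mu$ cannot be estimated to within $3\sigma\gamma$. Nevertheless, for large $\gamma$, TOM succeeds on them with $n=1$ and $n'=O(d/\gamma^2)$.

## 5 Related Work

**OOD detection with auxiliary data.** Outlier exposure was proposed in [9]. The task studied here, the sphere mixture, and the idea of filtering by distance to $\bar x$ come from [1]. Later theory treats boundary sampling in a two-Gaussian model [15] and learning from unlabeled wild data [7]. Log-sum-exp scores are familiar from energy-based detection [13], and Hopfield boosting [10] evaluates such a score against stored auxiliary points. Our score calibrates each anchor separately and reacts to anchors that are too far away.

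**List-decodable and semi-verified estimation.** Charikar, Steinhardt and Valiant [2] introduced learning from a large untrusted sample together with a small trusted one. For bounded-covariance inliers of weight $\beta$, efficient algorithms reach error $\tilde O(\sigma/\sqrt\beta)$ from $O(d/\beta)$ points [2,5]. Liu et al. [14] bound the squared error by $O(\sigma^2/\beta+\sigma^2d/(\beta^2n'))$, up to a negligible term, with one trusted point. Applied to (4), this already improves on (1) when $\beta\gtrsim\gamma^{-2}$, and gives the middle row of our table.

For sub-Gaussian inliers, the optimal list-decoding error is $\Theta(\sigma\sqrt{\log(1/\beta)})$, but statistical query lower bounds suggest that it is unattainable in polynomial time [6]. Longer lists permit higher accuracy for Gaussians [3]. TOM covers the range $\gamma\gtrsim\sqrt{\log(1/\beta)}$ in linear time. There is no conflict with [6], because TOM produces no accurate estimate of the mean.

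**Improper confidence sets.** Gao et al. [8] compete with the smallest ball of given coverage by outputting ellipsoids, which circumvents a computational hardness result. Our separation concerns a different objective and is information-theoretic.

**Reweighted averages.** The first two conditions in (3) are a form of zonoid depth [11]. Lemma 7 is a high-probability variant of Maurey's empirical method [16] with leading constant near one. For sharp constants in high-dimensional mean estimation, see [12].

## 6 Conclusion

In the Gaussian model of robust OOD detection, auxiliary data can replace all but one in-distribution example, and the threshold for learning is $n+\beta n'=d/\gamma^2$. Mining at test time attains this threshold under arbitrary contamination, even when the mean cannot be recovered. The method stores the mined pool and uses the value of $\sigma$. We have not optimized the constants in its error exponent or evaluated it on real data.

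## References

1. J. Chen, Y. Li, X. Wu, Y. Liang, S. Jha. ATOM: Robustifying out-of-distribution detection using outlier mining. arXiv:2006.15207.
2. M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
3. Z. Chen, S. Compton, D. Kane, J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822.
4. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
5. I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973.
6. I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. arXiv:1711.07211.
7. X. Du, Z. Fang, I. Diakonikolas, Y. Li. How does unlabeled data provably help out-of-distribution detection? arXiv:2402.03502.
8. C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.
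9. D. Hendrycks, M. Mazeika, T. Dietterich. Deep anomaly detection with outlier exposure. ICLR 2019.
10. C. Hofmann, S. Schmid, B. Lehner, D. Klotz, S. Hochreiter. Energy-based Hopfield boosting for out-of-distribution detection. NeurIPS 2024.
11. G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. *Annals of Statistics*, 1997.
12. J. C. H. Lee, P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. ITCS 2022.
13. W. Liu, X. Wang, J. Owens, Y. Li. Energy-based out-of-distribution detection. NeurIPS 2020.
14. W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.
15. Y. Ming, Y. Fan, Y. Li. POEM: Out-of-distribution detection with posterior sampling. arXiv:2206.13687.
16. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

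# Supplementary Material

## A Theoretical Analysis

We rescale so that $\sigma=1$. Besides the Chernoff, Hoeffding and Bernstein inequalities, we use the following standard facts, where $g\sim\mathcal N(0,I_d)$.

- A 1-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- $\Pr[\|g\|^2\le d-2\sqrt{dt}]\le e^{-t}$, and the median of $\|g\|^2$ lies in $[d-1,d]$.
- (Anderson) Among balls of a given radius, the one centered at the mean has the largest Gaussian measure.
- (Lévy) A subset of measure at least $1/d$ of the unit sphere in $\mathbb R^{d'}$, with $d'\ge d/2$, has an $O(\sqrt{\log d/d})$-neighborhood of measure at least $1-1/d$.
- A $d\times k$ standard Gaussian matrix, $k\le d$, has least singular value at least $\sqrt d-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ [4].

For $|t|\le1/4$ and fixed $z$, direct integration gives

$$
\mathbb E\,e^{t(\|g\|^2-d-2\langle g,z\rangle)}
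=\frac{e^{-td}}{(1-2t)^{d/2}}\exp\Big(\frac{2t^2\|z\|^2}{1-2t}\Big)
\le e^{2t^2d+4t^2\|z\|^2}.
\tag{5}
$$

### A.1 Learning with Test-time Outlier Mining

TOM is translation equivariant, so take $\mu=0$. Assume the hypotheses of Theorem 1. Write $N=n+\kappa n'$ and $S_+=S\cup\{0\}$. Put $\omega_0=n$ and $\omega_i=1$ for $i\ge1$. Then

$$
\lambda\le\tfrac14,\qquad \lambda^2R^2=\Gamma\le\frac d{400},\qquad
\frac\Gamma\lambda=\frac{\delta\gamma\sqrt d}{40},\qquad M\le N\le e^\Gamma M.
$$

Let $\zeta_i=\|z_i\|^2-D_i$ be the calibration errors. Thus $\zeta_0=\|\bar x\|^2-d/n$ and $\zeta_i=2\langle z_i,\bar x\rangle-\zeta_0$ for $i\ge1$. For all $i\ge0$,

$$
\phi_i(x)=\|x\|^2-d-2\langle x,z_i\rangle+\zeta_i.
\tag{6}
$$

**Lemma 6 (Calibration).** *With probability at least $1-6e^{-n\Gamma}-e^{-M/3}$, the set $S$ contains every $i\ge1$ with $\|z_i\|\le R$, every $i\in S_+$ has $\|z_i\|\le1.5R$, and*

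$$
\sum_{i\in S_+}\omega_ie^{\lambda|\zeta_i|}\le Ne^{11\Gamma}.
\tag{7}
$$

*Proof.* The variable $n\zeta_0$ is distributed as $\|g\|^2-d$. By (5) and Markov's inequality, $\lambda|\zeta_0|\le3\Gamma$ except with probability $2e^{2\Gamma-3n\Gamma}\le2e^{-n\Gamma}$. On this event $|\zeta_0|\le d/5$, and hence $\|z_0\|\le1.5R$.

Given the pool, $\langle z_i,\bar x\rangle\sim\mathcal N(0,\|z_i\|^2/n)$. So $|\langle z_i,\bar x\rangle|\le\|z_i\|\sqrt d/10$ for all $i\ge1$, except with probability $2n'e^{-nd/200}\le2e^{-n\Gamma}$. The two events give $|\zeta_i|\le(\|z_i\|R+R^2)/5$. Therefore $\|z_i\|\le R$ implies $D_i\le1.4R^2$, while $\|z_i\|>1.5R$ implies $D_i>1.75R^2$. This proves the first two claims.

Let $I=\{i\ge1:\|z_i\|\le1.5R\}$, a set that depends only on the pool. Since $\mathbb E|I|\le N$, we have $|I|\le2N$ except with probability $e^{-N/3}\le e^{-M/3}$. Let $\Psi$ be the average of $e^{2\lambda|\langle z_i,\bar x\rangle|}$ over $i\in I$, with $\Psi=0$ if $I$ is empty. By Jensen's inequality,

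$$
\mathbb E[\Psi^n\mid\text{pool}]\le 2e^{2n\lambda^2(1.5R)^2}=2e^{4.5n\Gamma}.
$$

Hence $\Psi\le e^{6\Gamma}$ except with probability $2e^{-n\Gamma}$. As $S\subseteq I$ and $\Gamma\ge1$, the sum in (7) is at most $ne^{3\Gamma}+2Ne^{9\Gamma}\le Ne^{11\Gamma}$. ∎

Next we find a weighted average of the anchors that is close to $\mu$. The weights $w(z_i)$ achieve this in mean square. A small adaptive change to them achieves it with high probability and essentially the same constant. These weights are used only in the analysis.

**Lemma 7 (Balancing).** *With probability at least $1-e^{-n\Gamma}-3e^{-\delta^2M/(6L^2K)}$, there are weights $a_0=n$ and $a_i\in[0,w(z_i)]$, $1\le i\le n'$, such that*

$$
A:=\sum_{i\ge0}a_i\ge(1-2\delta)M,\qquad
\Big\|\frac1A\sum_{i\ge0}a_iz_i\Big\|\le(1-\delta)\frac{\sqrt d}{K}.
$$

*Proof.* Let $H=(1-3\delta)M\sqrt d/K$. Since $K\le2\sqrt d/\gamma$, we have $H\ge0.35M\gamma$. Since $(1-3\delta)^{-3}\le1+20\delta$ on $[0,1/10]$, the assumption on $M$ gives

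$$
Md\le(1-3\delta)H^2.
\tag{8}
$$

Write $w_i=w(z_i)$. Starting from $s_0=n\bar x$, define

$$
Y_i=w_i\langle s_{i-1},z_i\rangle,\qquad
a_i=w_i\big(1-\delta\,\mathbb I[Y_i>0]\big),\qquad
s_i=s_{i-1}+a_iz_i .
$$

With $X_i=Y_i-\delta\max(Y_i,0)$, we have

$$
\|s_i\|^2\le\|s_{i-1}\|^2+2X_i+w_i^2\|z_i\|^2.
\tag{9}
$$

Let $T$ be the first $i\ge0$ with $\|s_i\|>H$, or $\infty$ if there is none. We bound four quantities.

*Initial value.* We have $\|s_0\|\le\sqrt{nd}+\delta H/3$ except with probability $e^{-\delta^2H^2/(18n)}\le e^{-n\Gamma}$. As $nd\le H^2$, this gives $\|s_0\|^2\le nd+\delta H^2$.

*Quadratic terms.* The variables $w_i^2\|z_i\|^2$ are independent, lie in $[0,R^2]$, and have mean at most $\beta d$. By Bernstein's inequality, their sum is at most $\beta n'd+\delta Md\le\beta n'd+\delta H^2$, except with probability $e^{-\delta^2M/(3L^2)}$.

*Cross terms.* Condition on $\bar x,z_1,\dots,z_{i-1}$, and suppose $i\le T$. Then $|X_i|\le|Y_i|\le HR$. Also $\mathbb EY_i=0$ by (3), so $\mathbb EX_i=-\frac\delta2\mathbb E|Y_i|$. Take $t=\delta/(2HR)$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

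$$
\mathbb E\,e^{tX_i}\le1-\tfrac{t\delta}{2}\,\mathbb E|Y_i|+t^2HR\,\mathbb E|Y_i|=1.
$$

Thus $\exp(t\sum_{i\le k\wedge T}X_i)$ is a supermartingale in $k$. By Markov's inequality, $2\sum_{i\le n'\wedge T}X_i\le\delta H^2$ except with probability $e^{-\delta^2H/(4R)}\le e^{-\delta^2M/(6LK)}$.

*Total weight.* Except with probability $e^{-\delta^2M/2}$, we have $\sum_{i\ge1}w_i\ge\beta n'-\delta M$. Then $A\ge(1-\delta)^2M\ge(1-2\delta)M$.

Suppose all four bounds hold. If $T\le n'$, summing (9) and applying (8) gives $\|s_T\|^2\le Md+3\delta H^2\le H^2$, a contradiction. Hence $\|s_{n'}\|\le H$. The claim follows from $(1-3\delta)/(1-2\delta)\le1-\delta$. ∎

**Proof of Theorem 1.** Fix training data for which both lemmas hold.

*False negatives.* For $x\sim P$ and $i\in S_+$, equations (5) and (6) give

$$
\mathbb E\,e^{\lambda\phi_i(x)}\le e^{2\lambda^2d+9\lambda^2R^2+\lambda\zeta_i}\le e^{11\Gamma+\lambda|\zeta_i|}.
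$$

By (7), $\mathbb EF(x)\le e^{22\Gamma}$. Markov's inequality yields $\mathrm{FNR}(G)\le e^{-\Gamma}$.

*False positives.* Let $p_i=a_i/A$ and $\theta=\sum_ip_iz_i$. Since $w$ vanishes outside $B(0,R)$, the probability vector $p$ is supported on $S_+$. Moreover, $A\ge0.8M$ and $N\le e^\Gamma M$ imply $p_i\le e^{2\Gamma}\omega_i/N$.

Let $x$ be any accepted point. Jensen's inequality and (7) give

$$
\lambda\sum_ip_i\phi_i(x)\le\log\big(e^{2\Gamma}F(x)\big)\le25\Gamma,
\qquad
\lambda\sum_ip_i|\zeta_i|\le13\Gamma .
$$

Averaging (6) with the weights $p_i$, we obtain

$$
\|x\|^2-2\|x\|\,\|\theta\|\le d+38\Gamma/\lambda<d+\delta\gamma\sqrt d.
\tag{10}
$$

The left side is increasing in $\|x\|$ for $\|x\|\ge\|\theta\|$. If $\|x\|\ge\sqrt d+\gamma=K\gamma$, then by Lemma 7 it is at least

$$
(\sqrt d+\gamma)^2-2(1-\delta)\gamma\sqrt d\ge d+2\delta\gamma\sqrt d,
$$

contradicting (10). So every accepted point lies in $B(0,\sqrt d+\gamma)$, and (2) completes the proof. ∎

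**Proof of Corollary 2.** Take $L=1.2\sigma_o$. Let $f_1$ be the density, with respect to $U_{\rm mix}$, of $\nu'P$ restricted to $B(\mu,R)$. Let $f_2$ be the density of $\nu\eta\,\mathrm{Unif}$. Both take values in $[0,1]$. Since $P$ gives the sphere measure zero, we may take $f_1=0$ on the sphere and $f_2=0$ off it.

Put $w=f_1+\sigma_o^{-2}f_2\in[0,1]$ and $\pi=P(B(\mu,R))\ge1-e^{-d/50}$. Then

$$
\beta=\mathbb Ew=\nu'\pi+\nu\eta\sigma_o^{-2}\ge(1-e^{-d/50})\beta_* .
$$

The mean condition in (3) holds by symmetry. Conditioning $P$ on $B(\mu,R)$ cannot increase $\mathbb E\|x-\mu\|^2$. Therefore

$$
\mathbb E[w^2\|z-\mu\|^2]\le\nu'\pi d+\nu\eta\sigma_o^{-4}\cdot\sigma_o^2d=\beta d,
$$

and (3) holds.

In case (B), take $\kappa=1$. In case (A), we have $1.5R<0.9\sigma_q\sqrt d$, so Anderson's inequality gives

$$
Q_q(B(\mu,1.5R))\le\Pr[\|g\|^2\le0.81d]\le e^{-d/120}\le\nu .
$$

The last step uses $\nu\ge\beta_*/2$ and the fact that $d>\gamma^2$ is large. We may thus take $\kappa=3\nu$, so that $\kappa/\beta\le6$.

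For (i), take $\delta=1/10$. For small $c$ and large $C$, the conditions on $\Gamma$ and $M$ hold, and each failure term in Theorem 1 is at most $\alpha/2$. Also $\log(1/\alpha)\le n\gamma^2/C$, so $n'\le(C+2)nd\,e^{d/500}\le e^{nd/400}$.

For (ii), take $\delta=\varrho/40$ and use at most $\lceil2d/(\beta_*\gamma^2)\rceil\le e^{d/400}$ pool points. Since $K^2=(1+o(1))d/\gamma^2$, eventually $M\ge(1+20\delta)K^2$. Finally, $\Gamma\to\infty$, $\log(\kappa/\beta)=o(\Gamma)$ and $M/K\to\infty$. So Theorem 1 applies with failure probability $o(1)$. ∎

### A.2 Limits of Learning with Auxiliary Data

A lower bound for mean estimation would not suffice here, as Proposition 5 shows. We use a stronger property: the data leave $\mu$ undetermined in almost every direction at once.

**Lemma 8.** *Let $\xi_0,\dots,\xi_k$ be independent, nonzero, rotation-invariant random vectors, with $k=o(d)$. Let $\mu=-\xi_0$. Suppose the learner sees only $y_i=\mu+\xi_i$ for $1\le i\le k$, together with independent randomness. If $\epsilon\sqrt d=o(\gamma)$ and*

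$$
\sum_{i=0}^k\|\xi_i\|^{-2}\le\frac{1-\varrho}{\gamma^2}
$$

*with probability $1-o(1)$, then its output is valid with probability $o(1)$.*

*Proof.* Let $W$ be the orthogonal complement of $\mathrm{span}(y_1,\dots,y_k)$. Write $\mu=\mu_0+hv$, where $\mu_0\perp W$, $h\ge0$, and $v$ is a unit vector in $W$.

*Step 1: $h$ is large.* Put $y_0=0=\mu+\xi_0$. Every point of the span is an affine combination of $y_0,\dots,y_k$. Let $\Theta$ be the matrix with columns $\xi_i/\|\xi_i\|$. Then

$$
h^2=\min_{\sum b_i=1}\Big\|\sum_{i=0}^kb_i\xi_i\Big\|^2
\ge s_{\min}(\Theta)^2\min_{\sum b_i=1}\sum_ib_i^2\|\xi_i\|^2
=\frac{s_{\min}(\Theta)^2}{\sum_i\|\xi_i\|^{-2}} .
$$

The matrix $\Theta$ is distributed as a Gaussian matrix with its columns normalized. As $k=o(d)$, we have $s_{\min}(\Theta)\ge1-o(1)$ with probability $1-o(1)$. Hence $h\ge(1+\varrho/3)\gamma$ with probability $1-o(1)$.

*Step 2: no region is valid for many directions.* The joint law of $(\mu,y_1,\dots,y_k)$ is invariant under orthogonal maps. So, given the observations, the learner's randomness, $\mu_0$ and $h$, the vector $v$ is uniform on the unit sphere of $W$. Fix such a conditioning with $h\ge(1+\varrho/3)\gamma$. It determines the acceptance region $\mathcal A$.

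Let $V$ be the set of directions $v$ for which $\mathcal A$ is valid when the mean is $\mu_v=\mu_0+hv$. Suppose $V$ has measure at least $1/d$, and fix $v_0\in V$. Draw $g\sim\mathcal N(0,I)$, let $\hat g=g/\|g\|$, and let $g_W$ be the projection of $g$ onto $W$. With probability $1-o(1)$, uniformly in the conditioning:

- $\|g\|\ge\sqrt d-\sqrt\gamma$, $\ |\langle\hat g,v_0\rangle|=o(1)$, and $\|g_W\|=(1-o(1))\|g\|$;
- by Lévy's inequality, some $v\in V$ is within $o(1)$ of $-g_W/\|g_W\|$.

Validity for $v_0$ implies that $x=\mu_{v_0}+g$ lies in $\mathcal A$ with probability at least $1/2$. So some $g$ has all of these properties. For this $g$ and the corresponding $v$,

$$
\|x-\mu_v\|\ge\langle\hat g,\,g+h(v_0-v)\rangle\ge\sqrt d-\sqrt\gamma+(1-o(1))h>\tau .
$$

By (2), this contradicts validity for $v$. Thus $V$ has measure less than $1/d$. ∎

**Proof of Theorem 3.** It suffices to bound the success probability under a prior on instances.

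(a) Draw $\mu$ uniformly with $\|\mu\|=\sqrt d$. Draw $z_*$ uniformly on the sphere of radius $\sigma_o\sqrt d$ about $\mu$. Let $U$ be $\eta\,\mathrm{Unif}$ plus an atom of mass $1-\eta$ at $z_*$. (For $\eta=1$ there is no atom.) Reveal $z_*$ and the component of each pool point to the learner, and condition on these components. Points from $Q_q$ are independent randomness.

Let $k_1$ and $k_2$ count the pool points from $P$ and from $\mathrm{Unif}$. The variable $n+k_1+k_2/\sigma_o^2$ has mean $n+\beta_*n'$ and variance at most $d/\gamma^2$. By Chebyshev's inequality, it is at most $(1-2\varrho/3)d/\gamma^2$ with probability $1-o(1)$.

In that case there are $k=n+k_1+k_2+1=o(d)$ relevant observations. With probability $1-o(1)$, all their Gaussian noise vectors have squared norm $(1+o(1))d$. Hence

$$
\sum_{i=0}^k\|\xi_i\|^{-2}\le(1+o(1))\,\frac{n+k_1+k_2/\sigma_o^2+2}{d}\le\frac{1-\varrho/2}{\gamma^2},
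$$

and Lemma 8 applies.

(b) Let $U_{\rm mix}=\mathcal N(0,I)$ and $\mu=bv$, where $b=2\gamma$ and $v$ is a uniform unit vector. Writing $z=tv+z_\perp$ with $z_\perp\perp v$, define

$$
w(z)=e^{b(t-b-1)}\,\mathbb I\big[\,|t-b|\le1,\ \|z_\perp\|^2\le d-1\,\big]\in[0,1].
$$

On its support, $w\,dU_{\rm mix}=e^{-b^2/2-b}\,dP$. This support is symmetric about $\mu$, lies in $B(\mu,\sqrt d)$, and has $P$-measure at least $1/3$. So (3) holds with $L=1$ and $\beta\ge\frac13e^{-2\gamma^2-2\gamma}$, which exceeds $e^{-3\gamma^2}$ for large $\gamma$.

The pool is independent of $\mu$, so only the $n$ in-distribution examples are relevant. With probability $1-o(1)$,

$$
\sum_{i=0}^n\|\xi_i\|^{-2}\le\frac1{4\gamma^2}+\frac{1+o(1)}{2\gamma^2}\le\frac{0.8}{\gamma^2}.
$$

Lemma 8 applies again. ∎

### A.3 Learning with Ball Detectors

**Proof of Proposition 4.** For the analysis, translate so that $\mu=0$. Put $M_*=n+\beta_*n'$. The assumptions imply $\gamma^2=O(\sqrt d)$, and hence $\log(n'+2)=o(d)$.

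*Sorting the pool.* Choose $t$ with $\sqrt{\log(n'+2)}=o(t)$ and $t=o(\gamma^2)$. By union bounds, the following hold with probability $1-o(1)$:

- $|\zeta_i|\le t(2\|z_i\|+\sqrt d)$ for all $i\ge1$;
- all pool points from $P$ have norm at most $\sqrt d+t$;
- all points from $Q_q$ have norm at least $1.8\sigma_o\sqrt d$.

Since $\sigma_o^2d\ge d+2\gamma^2\sqrt d$, comparing $D_i$ with $\sigma_o^2d-\gamma^2\sqrt d$ and with $2\sigma_o^2d$ then sorts the pool exactly into its three components. We may therefore analyze the estimator with the true components.

*The estimator.* Let $y$ be the sum of all $k$ points from $P$, including $x_1,\dots,x_n$. Let $q$ be the orthogonal projection of $\mu$ onto the affine hull of the points from $U$. It is the unique point of that hull equidistant from all of them, so it can be found by solving a linear system. Set $m=\nu\eta n'/\sigma_o^2$ if this is at least $\sqrt{M_*}$ and some point comes from $U$; otherwise set $m=0$. Output

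$$
u=\frac{y+mq}{k+m},\qquad r=\sqrt d+\frac{\varrho\gamma}{4}.
$$

*Its error.* The following estimates hold with probability $1-o(1)$. By Chebyshev's inequality, $k+m=(1+o(1))M_*$ and $\|y\|^2=(1+o(1))kd$.

If $m>0$, then $(1+o(1))\sigma_o^2m$ points come from the part $\eta\,\mathrm{Unif}$ of $U$. Given their number, the squared norm of their mean has relative variance at most $2/d$, so it equals $(1+o(1))d/m$. This mean lies in the affine hull, and therefore $\|mq\|^2\le(1+o(1))md$.

Given the components, $y$ is independent of $q$, so $\langle y,mq\rangle=o(M_*d)$. Combining these estimates,

$$
\|u\|\le(1+o(1))\sqrt{d/M_*}\le(1-\varrho/4)\gamma .
$$

Thus $B(u,r)\subseteq B(0,\sqrt d+\gamma)$, and (2) bounds the FPR. For $x\sim P$, we have $\mathbb E\|x-u\|\le\sqrt{d+\gamma^2}=\sqrt d+O(1)$. Gaussian concentration gives $\mathrm{FNR}\le e^{-(\varrho\gamma/4-O(1))^2/2}\le e^{-\varrho^2\gamma^2/40}$. ∎

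**Proof of Proposition 5.** Let $j=\lfloor d/(25\gamma^2)\rfloor\ge d/(50\gamma^2)$. Let the pool be uniform on the $2j$ points $\pm2\sqrt d\,e_i$, $i\le j$. Draw $s\in\{\pm1\}^j$ uniformly and set

$$
\mu=\frac{2\sqrt d}{j}\sum_{i\le j}s_ie_i .
$$

The $j$ points $2\sqrt d\,s_ie_i$ have mean $\mu$ and lie at distance $2\sqrt{d(1-1/j)}$ from it. Taking $w=1/4$ on these points and $w=0$ elsewhere shows that the pool is $(1/8,1,2)$-informative. The pool does not depend on $s$.

Given the data, the signs $s_i$ are independent, and the Bayes guess for $s_i$ is the sign of the $i$th coordinate of $\bar x$. Since $2\sqrt{nd}/j\le1$, these guesses err independently, each with probability at least $\Pr[\mathcal N(0,1)>1]>0.15$. Given the data, any other guess errs on each coordinate with at least the Bayes probability, so its number of errors is stochastically at least as large.

By Hoeffding's inequality, the center $u$ of the learner's ball therefore has $s_iu_i\le0$ for at least $j/10$ coordinates, except with probability $e^{-j/200}\le e^{-d/(10^4\gamma^2)}$. In that event,

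$$
\|u-\mu\|^2\ge\frac j{10}\cdot\frac{4d}{j^2}\ge10\gamma^2 .
$$

On the other hand, a valid ball satisfies $\|u-\mu\|+r\le\tau\le\sqrt d+2\gamma$ by (2). It also satisfies $r\ge\sqrt d-1$, by Anderson's inequality and the bound on the median. Hence $\|u-\mu\|\le3\gamma$, which is incompatible with the last display. ∎
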